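\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\newtheorem{claim}{Claim}[section]
\newcommand{\opt}{\textsc{opt}}
\newcommand{\w}{\omega}
\newcommand{\m}[1]{\mathcal{#1}}

\title{The Procrastination Structures of Covering Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fomin, Fraigniaud, and Golovach (2021) asked for which minimization tasks a \emph{present-biased} agent may pay much more than the optimum. We answer this question for every class of weighted covering tasks that is closed under deleting actions and demands, and under adding private ones. As a function of the optimum, the worst cost ratio of such a class is infinite, polynomial, or subpolynomial. The case is decided by three patterns of the unweighted incidence graph: long semi-ladders, sets of actions with many traces, and induced double subdivisions of dense graphs. In particular, it does not depend on the degree of present bias. We deduce that, on a subgraph-closed class of graphs, the cost ratio of distance-$r$ domination is subpolynomial for all~$r$ if and only if the class is nowhere dense. Subpolynomial cannot be improved to polylogarithmic in the classification, as there are tasks of bounded treewidth with cost ratio $2^{\Omega(\sqrt{\log \opt})}$.
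\end{abstract}

\section{Introduction}

An agent has \emph{present bias} if it counts the cost of today's action in full, and multiplies the cost of all later actions by some $\beta<1$. Akerlof~\cite{Akerlof} showed that this is enough to produce procrastination. Kleinberg and Oren~\cite{KO} let such an agent walk in a graph of states, and studied its \emph{cost ratio}, that is, what it pays divided by the optimum. They proved that a large cost ratio forces a large fan, their \emph{procrastination structure}, as a minor of the graph.

Fomin, Fraigniaud, and Golovach~\cite{FFG} moved the focus from the graph of states to the optimization task that generates it. Their agent must satisfy some demands by performing actions. Every day it computes the plan that looks cheapest, performs the easiest action of that plan, and then plans again. They bounded the cost ratio by a polynomial in the optimum $\opt$ for $d$-set cover and $d$-hitting set, and showed that no bound in terms of $\opt$ holds for general set cover. Their leading question, to which they return in their conclusion, is the following.

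\begin{question}\label{q:main}
Which minimization tasks allow a large cost ratio, and on which tasks is a present-biased agent efficient?
\end{question}

A necessary condition for a large ratio is given in~\cite[Theorem~2]{FFG}: the task must contain a version of Akerlof's example. However, the elements of this example may be arbitrary bundles of actions, and so it also occurs in tasks that the agent solves optimally. We are looking for a criterion that works in both directions.

An example shows why such a criterion is not obvious. A student takes $m$ courses, each with $m$ concepts. For each course she must either read the textbook, which teaches all its concepts, or do a lab, which teaches none. She must also write $m$ essays, and writing essay~$z$ about course~$a$ teaches her the $z$-th concept of~$a$. All these actions have the same cost. Finally, every concept can be learnt from a short, cheaper note. The optimum is $O(m)$, and no two actions have two demands in common. Yet every note is the first step of some almost optimal plan, and we shall see that the student reads all $m^2$ of them. This leads to a second question.

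\begin{question}\label{q:patterns}
Is there a short list of patterns, visible without the weights, that accounts for all substantial procrastination?
\end{question}

\subsection{Our Results}

\paragraph{A classification.}
We describe a task by the bipartite incidence graph between its actions and its demands. We consider all classes of such graphs that are closed under deleting vertices and attaching leaves. Two weight-free parameters matter. The \emph{index} is the order of the longest semi-ladder. The \emph{density} $\delta(n)$ measures two patterns of size at most~$n$: sets of actions that distinguish many demands, and double subdivisions, which underlie the example above. Theorem~\ref{thm:class}, summarized in Table~\ref{tab}, answers both questions for all these classes and all $\beta\in(0,1)$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|l}
index & density & worst cost ratio\\ \hline
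unbounded & any & infinite, even for bounded $\opt$\\
bounded & not $n^{o(1)}$ & at most $\opt^{O(1)}$, and infinitely often $\opt^{\Omega(1)}$\\
bounded & $n^{o(1)}$ & $\opt^{o(1)}$
\end{tabular}
\caption{\sl The three behaviors of a closed class of covering tasks.}
\label{tab}
\end{table}

The main work is in the last line, which says that no further pattern exists. It follows from an explicit bound that holds for every single task, with no closure assumption (Theorem~\ref{thm:upper}).

\paragraph{Sparse tasks and domination.}
The cost ratio is $\opt^{o(1)}$ for set cover with planar, minor-free, or more generally nowhere dense incidence graphs. For weighted distance-$r$ domination on subgraph-closed classes, nowhere denseness is exactly the dividing line (Theorem~\ref{thm:dom}).

\paragraph{Nested procrastination.}
For bounded index and bounded density, our bound is $2^{O((\log\opt)^{c})}$ for some $c<1$. This is the right form: the ratio can be $2^{\Omega(\sqrt{\log\opt})}$ even when the incidence graph has bounded treewidth (Theorem~\ref{thm:tw}).

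\subsection{Related Work}

The closest work is~\cite{FFG}. We are not aware of an earlier classification of tasks in that model. Most other work concerns an explicitly given graph of states. Tang et al.~\cite{Tang} made the minor theorem of~\cite{KO} tight. Gravin et al.~\cite{Gravin} studied a random degree of bias, and Kleinberg, Oren, and Raghavan~\cite{KOR} studied agents who know their bias. Albers and Kraft~\cite{AK} and Belova et al.~\cite{Belova} studied the complexity of guiding the agent.

Several of our tools come from parameterized algorithms. We take semi-ladders from Fabia\'nski et al.~\cite{FPST}, and Lemma~\ref{lem:steps} is their counting argument applied to the agent. Guillemot~\cite{Guillemot} related semi-ladders to chains of intersections. Lemma~\ref{lem:tree} is in the spirit of Welzl's low-crossing partitions~\cite{Welzl} and of the treelike decompositions of~\cite{Bushes}, and its greedy step resembles the closure lemma of Drange et al.~\cite{Drange}. Lemma~\ref{lem:detours} uses random separation~\cite{CCC}. External results are used without proof only in Section~\ref{sec:dom}.

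\section{Procrastination under covering problems}

This section defines the model and the three patterns, and shows that each pattern causes procrastination. Logarithms are in base~2.

\subsection{Model and Definitions}

A \emph{task} is a finite bipartite graph $G$ between a set $A$ of \emph{actions} and a nonempty set $D$ of \emph{demands}, with no isolated demand, together with positive integer weights $\w$ on~$A$. A set of actions \emph{covers} $Q\subseteq D$ if every demand in $Q$ has a neighbor in it. A single action thus covers $Q$ if it is adjacent to all of~$Q$. It \emph{meets} $Q$ if it is adjacent to some demand in~$Q$. We fix a cover $O$ of $D$ of minimum weight $\opt$.

Every minimization problem in the sense of~\cite{FFG} has this form. Indeed, if the feasible sets are closed upward, then a set is feasible exactly when it intersects the complement of every infeasible set, and these complements can serve as demands.

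\paragraph{Inconsistent planning.}
Let $\beta\in(0,1)$. The biased cost of a nonempty set $S\subseteq A$ is
\[
c_\beta(S)=\beta\,\w(S)+(1-\beta)\min_{x\in S}\w(x).
\]
Let $D_1=D$. At time $t$, the agent chooses a \emph{plan} $S_t$ minimizing $c_\beta$ among the inclusion-wise minimal covers of $D_t$. It performs a lightest action $x_t\in S_t$, and sets $D_{t+1}=D_t\setminus N(x_t)$. Ties are broken arbitrarily. The agent stops after $T$ steps, when no demand is left, and its cost ratio is $\varrho=\sum_t\w(x_t)/\opt$. As in~\cite[Section~4]{FFG}, plans contain no superfluous action. Otherwise, useless cheap actions would make the ratio unbounded for a trivial reason.

\paragraph{The three patterns.}
\begin{itemize}
\item A \emph{semi-ladder} of order $j$ consists of actions $y_1,\dots,y_j$ and demands $e_1,\dots,e_j$ such that each $y_i$ is adjacent to $e_{i+1},\dots,e_j$ and not to $e_i$. The \emph{index} of $G$ is the largest order of a semi-ladder in~$G$.
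\item The \emph{traces} on $X\subseteq A$ are the sets $N(e)\cap X$ for $e\in D$. We denote their number by $\pi(X)$.
\item Let $H$ be a bipartite graph between actions and demands. Its \emph{double subdivision} replaces each edge $az$ by a path $a,e_{az},y_{az},z$, with a new demand $e_{az}$ and a new action $y_{az}$.
\end{itemize}
The \emph{density} $\delta_G(n)$ is the least $\delta\geq1$ with the following two properties. First, $\pi(X)\leq\delta|X|$ whenever $1\leq|X|\leq n$. Second, $|E(H)|\leq\delta|V(H)|$ whenever $H$ has at most $n$ edges and its double subdivision is an induced subgraph of $G$, with the sides respected.

\paragraph{Closed classes.}
A class $\m C$ of bipartite graphs between actions and demands is \emph{closed} if it is closed under deleting a vertex and under attaching a new leaf. A leaf action is a private way to satisfy one demand, and a leaf demand is a private reason to perform one action. The index of $\m C$ and its density $\delta_{\m C}(n)$ are the suprema over its members. We write $\varrho_{\m C}(m)$ for the supremum of the cost ratio over all tasks with graph in $\m C$ and $\opt\leq m$.

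\subsection{Two Properties of the Plans}

From now on, $\gamma=1/\beta$ and $k=\lceil\gamma\,\opt\rceil\geq2$.

\begin{lemma}\label{lem:local}
If $R\subseteq S_t$, $B\subseteq A$, and $(S_t\setminus R)\cup B$ covers $D_t$, then $\w(R)\leq\gamma\,\w(B)$. In particular, $|S_t|\leq\w(S_t)\leq k$.
\end{lemma}

\begin{proof}
Let $S\subseteq(S_t\setminus R)\cup B$ be a minimal cover of $D_t$. If $S=S_t$, then $R\subseteq B$ and we are done. Otherwise $S$ contains an action of $B$, because $S_t$ is minimal. Hence
\[
\beta\,\w(S_t)\leq c_\beta(S_t)\leq c_\beta(S)\leq\beta\big(\w(S_t)-\w(R)+\w(B)\big)+(1-\beta)\,\w(B),
\]
which gives $\beta\,\w(R)\leq\w(B)$. For the last statement, take $R=S_t$ and $B=O$.
\end{proof}

\begin{lemma}\label{lem:steps}
If the index is at most $\ell$, then $\varrho\leq T<k^{\ell+1}$.
\end{lemma}

\begin{proof}
As $O$ contains a minimal cover of $D_t$, we have $\w(x_t)\leq c_\beta(S_t)\leq\opt$, and so $\varrho\leq T$. By minimality, $Y_t=S_t\setminus\{x_t\}$ misses some $e_t\in D_t$. It covers $e_{t'}$ for all $t'>t$.

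We show by induction that any $k^j$ of the demands $e_t$ include the demands of a semi-ladder of order~$j$. This is trivial for $j=0$. For $j\geq1$, let $e_t$ be the earliest of them. The others are covered by $Y_t$, and $|Y_t|\leq k-1$, so some $y\in Y_t$ covers at least $k^{j-1}$ of them. Apply induction to these, and put $y$ and $e_t$ in front. It follows that $T<k^{\ell+1}$.
\end{proof}

\subsection{Worst-Case Planning}

Let $q=\lfloor1/(1-\beta)\rfloor+1$, so that $(1-\beta)q>1$. The three patterns exploit the same mechanism.

\begin{lemma}\label{lem:tests}
Suppose that the demands of a weighted bipartite graph consist of a nonempty \emph{base}, whose optimal covers have weight $\tau$, and of \emph{tests} $e_1,\dots,e_m$. Suppose that, for each $i$, some optimal cover $Y_i$ of the base covers $e_{i+1},\dots,e_m$ but not $e_i$. Multiply all weights by $q$, and attach to each $e_i$ a leaf $f_i$ of weight~$1$. In the resulting task, $\opt\leq q\tau+1$, and the agent pays at least $m$ however it breaks ties.
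\end{lemma}

\begin{proof}
The cover $Y_1\cup\{f_1\}$ gives the bound on $\opt$. Assume that the agent has so far performed only new leaves, and that $e_i$ is the first remaining test. Then $Y_i\cup\{f_i\}$ is a minimal cover of the remaining demands, of biased cost $\beta q\tau+1$. A cover without new leaves has biased cost at least $\beta q\tau+(1-\beta)q$, which is larger. So the plan contains a new leaf, and the agent performs one. This repeats $m$ times.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\m C$ be a closed class. If its index is unbounded, then $\varrho_{\m C}(q+1)=\infty$. Moreover, $\varrho_{\m C}(2qn+1)\geq\delta_{\m C}(n)/(q+1)$ whenever $\delta_{\m C}(n)>1$.
\end{theorem}

\begin{proof}
For each pattern, we delete all other vertices and apply Lemma~\ref{lem:tests} with unit weights.

Given a semi-ladder of order $m+1$, take the base $\{e_{m+1}\}$ and $Y_i=\{y_i\}$. Here $\tau=1$, which proves the first statement.

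Given $X\subseteq A$, keep one test for each trace on $X$, sorted by non-decreasing size of the trace. Attach to every $a\in X$ a path $a,c_a,a'$, and let the demands $c_a$ form the base. Then $\tau=|X|$. Obtain $Y_i$ from $X$ by replacing each $a\in N(e_i)$ by $a'$. It covers all later tests, since their traces are not contained in that of $e_i$. The ratio is at least $\pi(X)/((q+1)|X|)$.

Given the double subdivision of a graph $H$ with at most $n$ edges, we may assume that $H$ has no isolated vertex. Attach a path $a,c_a,a'$ to every action $a$ of $H$, and a leaf $z'$ to every demand $z$ of~$H$. The base consists of all $c_a$ and all $z$, and the tests are the $e_{az}$. Every action covers exactly one demand of the base, so $\tau=|V(H)|\leq2n$. For the test $e_{az}$, take $a'$, all other actions of $H$, and $y_{ap}$ for each neighbor $p\neq z$ of $a$ in $H$. Cover the remaining demands of $H$ by their leaves. This optimal cover of the base misses $e_{az}$ and no other test. The ratio is at least $|E(H)|/((q+1)|V(H)|)$.
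\end{proof}

\section{Quasi-optimal planning in the absence of the patterns}

We now prove that the three patterns are the only causes of a polynomial cost ratio.

\begin{theorem}\label{thm:upper}
For every $\ell\geq1$ there is a constant $c_\ell$ such that the following holds. Consider a task of index at most $\ell$, and let $k=\lceil\opt/\beta\rceil$, $\delta=\delta_G(k^{\ell+2})$, and $\varepsilon=2^{-\ell}$. Then
\[
\log\varrho\;\leq\;c_\ell\,(\log k)^{1-\varepsilon}\Big(\log\frac{2\delta\log k}{\beta}\Big)^{\varepsilon}.
\]
\end{theorem}

The plan of the proof is to partition the demands into cells, each covered by a single action, and to refine the partition over time. If every plan handles every cell with a single action, then the agent pays at most $\gamma$ times the total value of the cells. The difficulty is that cells can pay for one another: savings on one cell may allow a plan to break a second cell into many pieces, which then pay for breaking a third. We show that, without a dense double subdivision, each round of this process loses only a small factor, and that few rounds are needed.

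Fix a run of the agent, and let $n=k^{\ell+2}$. Delete all actions outside $O\cup S_1\cup\dots\cup S_T$. By Lemmas~\ref{lem:local} and~\ref{lem:steps}, at most $n$ actions remain. Lemma~\ref{lem:local} still holds, and neither the index nor the density has increased. Let
\[
\Delta=3\delta(1+\log n)\qquad\text{and}\qquad\Lambda=2\gamma\delta\,(16\Delta^\ell)^{2\ell+2}.
\]
Note that $\Lambda$ is at least each of $16$, $\gamma$, $\ell+1$, $1+\log k$, and $\Delta^\ell$.

\subsection{A Hierarchy of Demands}

A \emph{hierarchy} is a rooted tree whose nodes are nonempty subsets of $D$. The root is $D$, the children of an internal node partition it into proper subsets, and every action that meets a leaf covers it. An action \emph{owns} the inclusion-wise maximal nodes that it covers. These nodes partition its neighborhood.

\begin{lemma}\label{lem:tree}
There is a hierarchy of height at most $\ell$ in which every action owns at most $\Delta^\ell$ nodes.
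\end{lemma}

\begin{proof}
We first prove the following claim, by induction on $|X|$.

\begin{claim}\label{cl:part}
Let $X\subseteq A'\subseteq A$, and let $X$ cover a nonempty set $Q$ of demands. Then $Q$ can be partitioned so that each part is covered by a single action of $A'$, and each action of $A'$ meets at most $3\delta(1+\log|X|)$ parts.
\end{claim}

Order $X$, and group the demands of $Q$ by their first neighbor in $X$. As long as some action of $A'$ meets more than $3\delta$ groups, append it to a list $X'$, and remove its neighbors from all groups. Each action of $X'$ is then the first neighbor in $X'$ of demands from more than $3\delta$ groups. The trace of a demand on $X\cup X'$ determines its first neighbor in each list. Therefore
\[
3\delta|X'|\leq\pi(X\cup X')\leq\delta(|X|+|X'|),
\]
and so $|X'|\leq|X|/2$. Take as parts the nonempty remainders of the groups, of which each action of $A'$ meets at most $3\delta$. The removed demands, if any, are covered by $X'$, and we partition them by induction. This proves the claim.

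We build the tree from the root. Given a node $Q$, let $A'$ be the set of actions that do not cover $Q$, and let $Q^\circ$ be the set of demands of $Q$ with no neighbor in $A'$. If $Q^\circ=Q$, then $Q$ is a leaf. Otherwise, its children are the parts given by Claim~\ref{cl:part} for $Q\setminus Q^\circ$ and $X=A'$, together with $Q^\circ$ if it is nonempty. The child $Q^\circ$ is a leaf, and no action of $A'$ meets it.

If the tree has height $j$, then it has a path $D=Q_0\supset\dots\supset Q_j$ that uses only children given by the claim. So $Q_i$ is covered by an action $y_i$ that misses some $e_i\in Q_{i-1}$. These form a semi-ladder, and thus $j\leq\ell$. Finally, an action that does not cover a node meets at most $\Delta$ of its children. Hence it owns at most $\Delta^\ell$ nodes.
\end{proof}

We fix this hierarchy. A triple of nodes $(L,U,P)$ is a \emph{detour} if $U\subsetneq L$, some action owns $L$ and does not cover $P$, and some action owns both $U$ and $P$.

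\begin{lemma}\label{lem:detours}
Consider a family of detours with pairwise distinct middle nodes, $\lambda$ distinct first nodes, and $\lambda'$ distinct last nodes. Then at most $\Lambda(\lambda+\lambda')$ distinct pairs $(L,P)$ occur in it.
\end{lemma}

\begin{proof}
Keep one detour for each pair. For each detour, fix an action $a$ that owns $L$ and does not cover $P$, an action $y$ that owns $U$ and $P$, and demands $e\in U$ and $p\in P\setminus N(a)$. Then $p\notin L$, and so $P\neq U$. As $y$ owns both, they are disjoint, and $e\notin P$.

Let $\sigma=1/(16\Delta^\ell)$. Color the nodes independently, using each of red, green, blue, and white with probability $\sigma$, and black otherwise. A detour is \emph{good} if
\begin{itemize}
\item $L$ is red, $U$ is green, and $P$ is blue;
\item all other nodes containing $e$ or $p$ are white;
\item all nodes owned by $a$ or $y$, except $L$, $U$, and $P$, are black.
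\end{itemize}
The nodes in the last item contain neither $e$ nor $p$, so the conditions are consistent. They hold with probability at least $\sigma^{2\ell+2}(1-4\sigma)^{2\Delta^\ell}\geq\sigma^{2\ell+2}/2$. Fix a coloring in which at least this fraction of the detours is good.

An action is adjacent to a demand exactly when it owns a node containing it. Take two good detours, possibly equal, and mark the objects of the second with primes. The colors give
\[
a\sim e'\iff L=L',\qquad a\not\sim p',\qquad y\sim e'\iff U=U',\qquad y\sim p'\iff P=P'.
\]
From the good detours, keep all vertices $y$ and $e$, one action $a$ for each first node, and one demand $p$ for each last node. By the relations above, these vertices are distinct. They induce the double subdivision of the bipartite graph whose edges are the good pairs $(L,P)$. That graph has at most $n$ edges, since each edge has its own action $y$. So there are at most $\delta(\lambda+\lambda')$ good detours, and the lemma follows from the choice of $\Lambda$.
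\end{proof}

\subsection{Accounting for the Agent's Cost}

A node is \emph{alive} at time $t$ if it intersects $D_t$. It is \emph{open} if it is alive and no single action of $S_t$ covers it. The maximal nodes that are alive and not open are the \emph{front nodes} at time~$t$. Each is owned by some action of $S_t$. We fix one such action and call it the \emph{holder} of the node at time~$t$. A leaf is never open. Consequently, the front nodes are disjoint and their union contains $D_t$. A front node that intersects an open node is strictly contained in it.

A \emph{ledger} is a rooted forest of nodes, called \emph{cells}. Each cell $Q$ has a \emph{leader}, which is an action that covers it. The \emph{value} $v(Q)$ is the weight of the leader, and the \emph{anchor} of $Q$ is the node that contains $Q$ and is owned by the leader. A ledger obeys two rules.
\begin{itemize}
\item The cells of level $0$ are the maximal nodes covered by a single action of $O$, each with a fixed such action as its leader. They are born at time~$1$.
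\item A cell may be \emph{split} once, at a time $t$ when it has been born and is open. Its children are the front nodes at time $t$ that it contains. They are born at time $t$, and lie on the next level.
\end{itemize}
Cells of the same level are disjoint. There are no levels beyond $\ell$, and cells of level $\ell$ are leaves of the hierarchy. A cell is \emph{active} at time $t$ if it was born by time $t$ and was not split by time~$t$. The active cells are disjoint and their union contains $D_t$.

We extend $v$ additively to sets of cells, and write $V(F)$ for the total value of a ledger $F$. Its \emph{debt} $b(F)$ is the maximum over $t$ of the total value of the cells that are active and open at time~$t$. We define $b_{<i}(F)$ in the same way, counting only levels less than~$i$. The ledger $F_0$ without any split has $V(F_0)\leq\Lambda\,\opt$, and each of its cells is its own anchor.

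\begin{lemma}\label{lem:pay}
If $b(F)=0$, then the agent pays at most $\gamma V(F)$.
\end{lemma}

\begin{proof}
At time $t$, each alive active cell is covered by a single action of $S_t$. Let $Z_t$ be the set of those that $x_t$ covers. Replacing $x_t$ by the leaders of the cells in $Z_t$ leaves a cover of $D_t$. Hence $\w(x_t)\leq\gamma\,v(Z_t)$ by Lemma~\ref{lem:local}. No cell of $Z_t$ is alive after time $t$, so the sets $Z_t$ are disjoint.
\end{proof}

The next lemma is the core of the proof. It uses any ledger $F'$ as a reference for building one level of another ledger, with much smaller debt on the level being split.

\begin{lemma}\label{lem:refine}
Let $i<\ell$ and $\mu\geq1$. Let $F$ be a ledger with no level beyond $i$, in which at most $\mu$ cells of level $i$ have the same anchor. Let $F'$ be any ledger, and let $K\geq1$. By splitting cells of level $i$ of $F$, one can obtain a ledger $F^+$ such that
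\begin{itemize}
\item[\rm(i)] $b_{<i+1}(F^+)\leq b_{<i}(F)+b(F')/K$;
\item[\rm(ii)] $V(F^+)\leq\mu\Lambda^6\big(K\,V(F)+V(F')\big)$;
\item[\rm(iii)] at most $\mu^2\Lambda^5$ cells of level $i+1$ have the same anchor.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Choosing the splits.} We process $t=1,\dots,T$ in order. Let $Z$ be the set of cells of level $i$ that are born by time $t$, not split so far, and open at time~$t$. As long as $v(Z)>b(F')/K$, we split one cell of $Z$ at time $t$ and remove it from~$Z$. This guarantees~(i). The cell is chosen as follows.

Let $B$ consist of the leaders of the cells in $Z$, and of the leaders of the cells of $F'$ that are active and open at time~$t$. Then $\w(B)\leq v(Z)+b(F')\leq2K\,v(Z)$. For $y\in S_t$, let $I(y)$ be the set of cells of $F'$ that are active and alive at time $t$, lie in a front node held by $y$, and are covered by no single action of $B$. We call $y$ \emph{backed} if $\w(y)\leq2\gamma\,v(I(y))$. Let $R$ be the set of actions of $S_t$ that are not backed.

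The actions of $(S_t\setminus R)\cup B$, together with the leaders of the cells in $\bigcup_{y\in R}I(y)$, cover $D_t$. Indeed, every demand of $D_t$ lies in an alive active cell of $F'$. If no action of $B$ covers this cell, then it is not open, and so it belongs to some $I(y)$. It is then covered both by $y$ and by its leader. Lemma~\ref{lem:local} gives
\[
\w(R)\leq\gamma\,\w(B)+\gamma\sum_{y\in R}v(I(y))\leq\gamma\,\w(B)+\tfrac12\,\w(R),
\]
and hence $\w(R)\leq4\gamma K\,v(Z)$.

For $Q\in Z$, let $W(Q)$ be the set of holders of the front nodes inside $Q$. An action holds at most $\Lambda$ front nodes, so it lies in at most $\Lambda$ of these sets. By averaging, some $Q\in Z$ satisfies
\begin{equation}\label{eq:unbacked}
\w(W(Q)\cap R)\leq4\gamma\Lambda K\,v(Q)\leq\Lambda^3K\,v(Q).
\end{equation}
We split this cell. For each backed $y\in W(Q)$, we \emph{record} the pair $(Q,y)$ and the current set $I(Q,y)=I(y)$. Note that the leader of $Q$ is in $B$, and so it covers no cell of $I(Q,y)$.

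\medskip
\emph{Paying for the recorded pairs.} Once all splits are made, sort the recorded pairs $(Q,y)$ into buckets, according to the power of two $\theta$ with $\theta\leq\w(y)<2\theta$. There are at most $1+\log k\leq\Lambda$ buckets. A pair $(Q,y)$ is \emph{exceptional} if its bucket contains at most $4\mu\Lambda$ pairs with first entry $Q$.

Fix a bucket, and let $M$ be the number of its non-exceptional pairs. They involve at most $M/(4\mu\Lambda)$ cells $Q$. Sample each cell $Q'$ of $F'$ independently with probability $\min\{1,2\gamma\,v(Q')/\theta\}$. The number $s$ of sampled cells has expectation at most $2\gamma V(F')/\theta$. A non-exceptional pair $(Q,y)$ of the bucket is \emph{hit} if $I(Q,y)$ contains a sampled cell. Since $2\gamma\,v(I(Q,y))\geq\theta$, this happens with probability at least $1-\exp(-1)>1/2$.

To each hit pair $(Q,y)$ we associate a triple $(L,U,P)$. The node $L$ is the anchor of $Q$. The nodes $U$ and $P$ are front nodes held by $y$ at the time $Q$ is split, where $U\subsetneq Q$, and $P$ contains a sampled cell of $I(Q,y)$. The leader of $Q$ owns $L$ and does not cover that cell, so the triple is a detour. Distinct pairs have distinct nodes~$U$. There are at most $M/(4\mu\Lambda)$ nodes $L$, and at most $(\ell+1)s\leq\Lambda s$ nodes $P$.

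Moreover, a given $(L,P)$ arises from at most $\mu$ pairs. Indeed, there are at most $\mu$ choices for $Q$, and then $y$ is the holder of $P$ at the time $Q$ is split. By Lemma~\ref{lem:detours}, the number of hit pairs is at most
\[
\mu\Lambda\Big(\frac{M}{4\mu\Lambda}+\Lambda s\Big)=\frac M4+\mu\Lambda^2s.
\]
Taking expectations, we get $M\leq8\gamma\mu\Lambda^2V(F')/\theta$. We multiply by $2\theta$ and sum over the buckets:
\begin{equation}\label{eq:backed}
\sum_{(Q,y)\text{ recorded, not exceptional}}\w(y)\;\leq\;16\gamma\mu\Lambda^3\,V(F')\;\leq\;\mu\Lambda^5\,V(F').
\end{equation}

\emph{Choosing the leaders.} Let $U$ be a new child of $Q$, with holder $y$. If $(Q,y)$ is an exceptional recorded pair, then $U$ inherits the leader of $Q$, and therefore its anchor. Otherwise the leader of $U$ is $y$, and $U$ is its own anchor.

Each $Q$ has at most $4\mu\Lambda^2$ exceptional pairs, and hence at most $4\mu\Lambda^3\leq\mu\Lambda^4$ inheriting children. So at most $1+\mu^2\Lambda^4$ new cells have any given anchor, which proves~(iii). The inheriting children have total value at most $\mu\Lambda^4V(F)$. Since an action holds at most $\Lambda$ nodes at a time, \eqref{eq:unbacked} and~\eqref{eq:backed} bound the total value of the other children by $\Lambda^4K\,V(F)+\mu\Lambda^6V(F')$. Adding $V(F)$ gives~(ii).
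\end{proof}

\subsection{Clearing the Debt}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In this proof, the constants in $O(\cdot)$ depend only on~$\ell$. Write $\Lambda=n^\eta$. We have $\log n=O(\log k)$ and $\log\Lambda=O(\log(2\gamma\delta\log k))$, so it is enough to show that $\varrho\leq n^{O(\eta^\varepsilon)}$. If $\eta\geq1$, this follows from Lemma~\ref{lem:steps}. We thus assume that $\eta<1$, which gives $b(F_0)\leq\Lambda\,\opt\leq n^2$.

Let $\mu_i=\Lambda^{5(2^i-1)}$, so that $\mu_0=1$ and $\mu_{i+1}=\mu_i^2\Lambda^5$. Let $C=\Lambda^{5\cdot2^\ell}$, so that $\mu_i\Lambda^6\leq C$ for $i<\ell$. Let $\eta_i=\eta^{2^{i-\ell}}$, so that $\eta\leq\eta_{i+1}=\eta_i^2$. A ledger has \emph{type} $i$ if it has no level beyond $i$, and at most $\mu_i$ of its cells of level $i$ have the same anchor.

\begin{claim}\label{cl:clear}
For each $i\in\{0,\dots,\ell\}$ there is $M_i$ with $1\leq M_i\leq n^{O(\eta_i)}$ such that, for every ledger $F$ of type $i$, some ledger $F^*$ satisfies $V(F^*)\leq M_iV(F)$ and $b(F^*)\leq2^{\ell-i}\,b_{<i}(F)$.
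\end{claim}

We use downward induction on~$i$. Cells of level $\ell$ are never open, so for $i=\ell$ we take $F^*=F$ and $M_\ell=1$. For $i<\ell$, set $r=\lceil1/\eta_i\rceil$ and $K=2^\ell n^{2/r}$. Starting from $F_0$, we construct ledgers $F_1,\dots,F_r$. Given $F_j$, apply Lemma~\ref{lem:refine} to $F$ with reference $F'=F_j$. The result has type $i+1$, and the induction hypothesis turns it into a ledger $F_{j+1}$ with
\begin{align*}
b(F_{j+1})&\leq2^{\ell-i-1}\,b_{<i}(F)+\tfrac12\,n^{-2/r}\,b(F_j),\\
V(F_{j+1})&\leq CM_{i+1}\big(K\,V(F)+V(F_j)\big).
\end{align*}
The first recurrence gives $b(F_r)\leq2^{\ell-i}b_{<i}(F)+2^{-r}$. Debts are integers, so the last term can be dropped. As $V(F_0)\leq V(F)$, the second gives $V(F_j)\leq K(2CM_{i+1})^j\,V(F)$. We therefore take $F^*=F_r$ and $M_i=K(2CM_{i+1})^r$. Since $2^\ell\leq\Lambda^\ell$ and $r\leq2/\eta_i$,
\[
\log_nM_i\leq\ell\eta+2\eta_i+\frac2{\eta_i}\cdot O(\eta_i^2)=O(\eta_i).
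\]
This proves the claim.

The ledger $F_0$ has type $0$, and $b_{<0}(F_0)=0$. Claim~\ref{cl:clear} yields a ledger with no debt and with value at most $M_0\Lambda\,\opt$. By Lemma~\ref{lem:pay}, $\varrho\leq\gamma\Lambda M_0\leq n^{O(\eta_0)}$, where $\eta_0=\eta^\varepsilon$.
\end{proof}

\paragraph{Remark.}
The proof needs only that the plans are minimal covers satisfying Lemma~\ref{lem:local}. (These two properties already give $\varrho\leq kT\leq n$.) So Theorem~\ref{thm:upper} also holds if the degree of bias varies arbitrarily in $[\beta,1]$ from day to day, and if the agent performs an arbitrary action of its plan.

\medskip
We can now state the classification.

\begin{theorem}\label{thm:class}
Let $\m C$ be a closed class, and let $\beta\in(0,1)$.
\begin{itemize}
\item[\rm(i)] If $\m C$ has unbounded index, then $\varrho_{\m C}(m)=\infty$ for all $m\geq q+1$.
\item[\rm(ii)] If $\m C$ has bounded index and $\delta_{\m C}(n)$ is not $n^{o(1)}$, then $\varrho_{\m C}(m)\leq m^{O(1)}$, and there is $c>0$ such that $\varrho_{\m C}(m)\geq m^c$ for infinitely many~$m$.
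\item[\rm(iii)] If $\m C$ has bounded index and $\delta_{\m C}(n)=n^{o(1)}$, then $\varrho_{\m C}(m)\leq m^{o(1)}$.
\end{itemize}
The upper bounds also hold for classes that are not closed.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}, and the upper bound in~(ii) from Lemma~\ref{lem:steps}. In case~(iii) we have $\log\delta_{\m C}(k^{\ell+2})=o(\log k)$, so Theorem~\ref{thm:upper} gives $\log\varrho=o(\log k)$.
\end{proof}

\section{Covering and domination in sparse graphs}

\subsection{Nowhere Dense Classes}\label{sec:dom}

A class of graphs is \emph{nowhere dense} if, for every $s$, there is a complete graph none of whose subdivisions with paths of length at most $s$ is a subgraph of a member of the class. A class is \emph{monadically stable} if the class of all half-graphs cannot be obtained from it by a first-order transduction, that is, by coloring the vertices, redefining adjacency by a fixed first-order formula, and deleting vertices. We use four known facts.
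\begin{itemize}
\item[(a)] Nowhere dense classes are monadically stable~\cite{AA}, and transductions preserve monadic stability (see~\cite[Section~2]{Stable}).
\item[(b)] In a monadically stable class, for every $\xi>0$, the vertices have $O(|X|^{1+\xi})$ distinct neighborhoods in any nonempty vertex set $X$~\cite[Theorem~3]{Stable}.
\item[(c)] In a nowhere dense class, for every $r$, the relation of being at distance at most $r$ has bounded index~\cite[Theorem~10]{FPST}.
\item[(d)] If a subgraph-closed class is not nowhere dense, then there is $s\geq1$ such that it contains every graph with its edges replaced by paths of length exactly $s$ (see~\cite{Sparsity}).
\end{itemize}

\begin{lemma}\label{lem:stable}
Every monadically stable class $\m C$ of incidence graphs has $\delta_{\m C}(n)=n^{o(1)}$.
\end{lemma}

\begin{proof}
Fact~(b) bounds the traces. Given an induced double subdivision of $H$, color its four kinds of vertices, join each $y_{az}$ to $a$ through their common neighbor $e_{az}$, and keep only the vertices $y_{az}$ and those of $H$. This is a transduction. In its output, the vertices $y_{az}$ have $|E(H)|$ distinct neighborhoods in $V(H)$. By (a) and~(b), $|E(H)|=O(|V(H)|^{1+\xi})$ for every $\xi>0$. This suffices, since $|V(H)|\leq2n$ once isolated vertices are removed.
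\end{proof}

A nowhere dense class of incidence graphs excludes some complete bipartite subgraph, so it has bounded index. Its cost ratio is therefore $\opt^{o(1)}$.

\paragraph{The distance-$r$ domination problem.}
Given a vertex-weighted graph, the task is to choose a set of vertices of minimum weight such that every vertex is within distance $r$ of the set. Its incidence graph may be dense even when the graph is a tree.

\begin{theorem}\label{thm:dom}
Let $\m G$ be a subgraph-closed class of graphs, and let $\beta\in(0,1)$. If $\m G$ is nowhere dense, then for every $r$ the cost ratio of distance-$r$ domination on $\m G$ is $\opt^{o(1)}$. Otherwise, for some $r$, the ratio is unbounded already on instances with $\opt\leq q+1$.
\end{theorem}

\begin{proof}
Let $\m G$ be nowhere dense. Attaching two leaves to every vertex, one for its action and one for its demand, keeps it so. The incidence graphs are a transduction of the resulting class. By (a), (c), and Lemma~\ref{lem:stable}, the upper bound of Theorem~\ref{thm:class}(iii) applies.

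Otherwise, take $s$ from~(d), and let $r=4s$ and $m\geq2$. Take vertices $y_1,\dots,y_m$ and $e_0,\dots,e_m$, with an edge $y_ie_j$ whenever $i\neq j$. Attach to each $e_j$ a path of three edges ending in a new vertex $f_j$. Then replace each edge by a path of length~$s$. Give $f_1,\dots,f_m$ weight $1$, and all other vertices weight~$q$.

Each set $\{y_i,f_i\}$ dominates the graph, so $\opt\leq q+1$. On the other hand, $y_i$ does not dominate $f_i$, and no $f_j$ dominates another one. Suppose that the agent has performed only vertices of weight $1$, and has not yet performed $f_i$, where $i\geq1$. Then $f_i$ and $f_0$ remain to be dominated, so $\{y_i,f_i\}$ is a minimal cover. Its biased cost is $1+\beta q<q$. Hence the plan contains a vertex of weight $1$, and the agent performs one. It therefore pays at least~$m$.
\end{proof}

\subsection{Nested Procrastination}

The chain reaction described after Theorem~\ref{thm:upper} does occur, even in very sparse tasks.

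\begin{theorem}\label{thm:tw}
For every $\beta\in(0,1)$, there are tasks with arbitrarily large optimum whose incidence graph has treewidth at most $13$ and whose cost ratio is $2^{\Omega(\sqrt{\log\opt})}$.
\end{theorem}

\begin{proof}
Let $h\geq1$, $s=2^h$, and $u_j=s^{h-j}$. We arrange the demands of a base in a tree of \emph{rows}, with a single root row at level~$0$. A row at level $h$ has one demand, with a private action of weight $u_h=1$. A row $R$ at level $j<h$ has $s$ demands and carries two \emph{blocks}. Each block consists of
\begin{itemize}
\item rows $R_0,\dots,R_s$ at level $j+1$;
\item an \emph{apex}, which is an action of weight $u_{j+1}$ covering all these rows;
\item for each $i\in\{1,\dots,s\}$, two \emph{links} of weight $u_{j+1}$. Both cover the $i$-th demand of $R$. One also covers $R_{i-1}$, and the other also covers $R_i$.
\end{itemize}
The actions \emph{below} $R$ are the apexes, links, and private actions introduced for $R$ and for its descendants. Let $\alpha(R)$ be the total weight of the apexes below $R$, and let $\alpha$ be this quantity for the root. A cover \emph{exposes} a row if it contains no action of the block containing the row that covers it. The root is always exposed.

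We claim that a cover spends at least $\alpha(R)$ below a row $R$ at level $j$, and at least $\alpha(R)+u_j$ if it exposes $R$. This is clear for $j=h$. For $j<h$, consider a block carried by $R$ in which the cover uses $c$ links. They cover $d\leq\min\{c,s\}$ demands of $R$. Either the apex is used, or at least $s+1-c$ rows of the block are exposed. In both cases, by induction, the cover spends at least $(d+1)u_{j+1}+\sum_i\alpha(R_i)$ in the block and below its rows. If $R$ is exposed, the values of $d$ in its two blocks add up to at least $s$, and $su_{j+1}=u_j$. The claim follows. Thus every cover has weight at least $\tau=\alpha+u_0$.

Fix a row at level $h$, and consider the path of rows leading to it from the root. Whenever the path goes from $R$ to the row $R_i$ of a block, take the $s$ links of that block that cover $R$ and all its rows except $R_i$. Take the apex of every other block, and the private action of the last row. This cover has weight
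\[
\alpha+\sum_{j<h}(u_j-u_{j+1})+u_h=\tau,
\]
and it exposes no other row at level~$h$. Now add a test for each of the $m=(2s+2)^h$ rows at level $h$, adjacent to the apex and the links that cover the row. Each test is the only one missed by some optimal cover of the base, so Lemma~\ref{lem:tests} applies. Moreover,
\[
\tau=s^h+\frac1{s+1}\sum_{j=1}^{h}(2s+2)^js^{h-j}\leq\frac m{2^h}+\frac{2m}{s+1}\leq\frac{3m}{2^h}.
\]
Hence $\varrho\geq2^h/(3q+3)$, while $\log\opt=\Theta(h^2)$.

It remains to bound the treewidth. Let $J(R)$ be the set of at most three actions that cover $R$ in the block containing it. For a row $R$ at level less than $h$, form a path of $s$ bags. The $i$-th bag contains $J(R)$, the apexes of the two blocks carried by $R$, the $i$-th demand of $R$, and the at most eight links of these blocks at its $i$-th and $(i+1)$-th demands. For a row at level $h$, form one bag with $J(R)$, the demand, its private action, the test, and the leaf of the test. Attach the path or bag of each child row $R_i$ to bag number $\max\{i,1\}$ of $R$, which contains $J(R_i)$. This is a tree decomposition with bags of size at most $14$.
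\end{proof}

\section{Conclusion}

For closed classes of covering tasks, semi-ladders, many traces, and dense double subdivisions are the only causes of a polynomial or unbounded cost ratio, whatever the degree of present bias. The lower bounds rely on the closure assumption. For a problem whose demands cannot be dropped one at a time, such as feedback vertex set, our upper bound still applies, but the presence of a pattern does not by itself prove that the ratio is large.

Two finer questions remain open. The first is to describe the closed classes with a \emph{constant} cost ratio. By Theorem~\ref{thm:tw}, bounded treewidth is not sufficient, and we do not know whether planarity is. The second concerns classes of index $\ell$ and bounded density: our exponent $1-2^{-\ell}$ of $\log\opt$ tends to $1$, while the lower bound has exponent $1/2$. Must the exponent grow with~$\ell$?

\end{document}
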